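\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Kb}{\mathbf K}
\newcommand{\Db}{\mathbf D}
\newcommand{\Nb}{\mathbf N}
\newcommand{\Vb}{\mathbf V}
\newcommand{\Lrw}{\mathbf L_{rw}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Edge eigenvalues of Gaussian random geometric graphs\\ in growing dimension}
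\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the edge eigenvalues of the unweighted Euclidean random geometric graph of radius $r$ on $n$ standard Gaussian points in $\R^d$. The dimension may diverge at any rate. We assume that the edge density tends to zero and that $\theta=r^2/(2d)$ is bounded away from zero. For an explicit function $\tau_c$, if $\log n\ge(1+\eps)d\,\tau_c(\theta)$, then the ordered eigenvalues of the random walk on the non-isolated vertices are uniformly close to the numbers
\[
\Big(\frac{1-\theta}{1+\theta}\Big)^{\ell}\Big(\frac{1-2\theta}{1+2\theta}\Big)^{k},\qquad \ell,k\ge0,
\]
counted with the multiplicities of the spherical harmonics of degree $\ell$. The threshold is sharp: if $\log n\le(1-\eps)d\,\tau_c(\theta)$ and the mean degree is at least one, the approximation fails. When $d\gg\log n$, the limit is the sequence $(-1/3)^k$, and the threshold lies at edge density $n^{-\gamma_*}$ with $\gamma_*=(29-6\sqrt6)/25$. When $d$ is at least a power of $n$, we also find the limit for every $\ell_p$ metric with $1\le p<\infty$ and every diagonal covariance of bounded condition number, for vanishing edge densities above an explicit power of $n$. This limit does not depend on the covariance.
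\end{abstract}

\section{Introduction}

A random geometric graph (RGG) joins two data points when they are close \cite{Pen}. The small eigenvalues of its Laplacian, and their eigenvectors, are the input of Laplacian eigenmaps, diffusion maps and spectral clustering \cite{BN,CL}. Gaussian samples are the natural null model for these methods. A feature of the spectrum that already occurs for Gaussian points is no evidence of a manifold or of clusters.

Given $x_1,\dots,x_n\in\R^d$, a radius $r$ and an $\ell_p$ norm, let
\begin{equation}\label{eq:K}
\Kb(i,j)=\one(\|x_i-x_j\|_p\le r)\quad(i\ne j),\qquad \Kb(i,i)=0,
\end{equation}
and let $\Db$ be the diagonal matrix of degrees. We discard the isolated vertices and put
\[
\Lrw=\mathbf I-\Db^{-1}\Kb,\qquad \Nb=\Db^{-1/2}\Kb\Db^{-1/2}.
\]
The random-walk Laplacian $\Lrw$ is similar to $\mathbf I-\Nb$. Its edge eigenvalues therefore correspond to the extreme eigenvalues of $\Nb$.

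This paper identifies these eigenvalues for Gaussian samples when $d\to\infty$. Section \ref{sec:related} reviews what was known, and Section \ref{sec:contrib} summarizes what is new.

\subsection{Related results and the open question}\label{sec:related}

In fixed dimension, and for densities bounded above and below on a compact manifold, the rescaled edge eigenvalues converge to those of a weighted Laplace--Beltrami operator \cite{GGHS,CG}. Dense graphs on the cube are treated in \cite{AABR}. Ding and Hu \cite{DH} took up Gaussian samples in fixed dimension. They relate the edge eigenvalues to a differential operator with Hermite eigenfunctions, whose eigenvalues are $0,2,4,\dots$ in the isotropic case. They observe that little is known about edge eigenvalues when $d$ diverges, and they leave that regime for future work. Their question is our starting point. We do not use their theorems.

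In growing dimension, spectral results for sparse RGGs concern points on the sphere, or Gaussian points joined according to their \emph{inner product}. Liu, Mohanty, Schramm and Yang \cite{LMSY} bound the second eigenvalue on the sphere, including the regime $d\asymp\log n$. Cao and Zhu \cite{CZ} study the spectral distribution. Spectral concentration and recovery for Gaussian inner-product graphs are studied by Li and Schramm \cite{LS}, Fernandez and Zhu \cite{FZ}, and Mao and Muthukumar \cite{MM}. There the variation of the norms is bounded as an error or removed by centering. Complete graphs with smooth weights are analyzed in \cite{EK,DW}.

A \emph{distance} threshold behaves differently. In $|x-y|^2=|x|^2+|y|^2-2x\cdot y$, the three terms have variances $2d$, $2d$ and $4d$, so the norms matter at leading order. Points of small norm become hubs \cite{RNI}, and distances with a common endpoint remain correlated as $d\to\infty$ \cite{EAGR}. In a sparse graph the degrees can then range from zero to a power of $n$. To our knowledge, the edge eigenvalues of this graph have not been determined in any regime with $d\to\infty$.

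\subsection{Contributions and new ideas}\label{sec:contrib}

Consider standard Gaussian points, the Euclidean metric, and a sparse graph with $\theta=r^2/(2d)$ bounded away from zero. Theorem \ref{thm:main} gives one formula for the spectrum, for every rate of growth of $d$, together with the sharp sample size above which it holds. The spectrum is generated by an angular eigenvalue $\rho=(1-\theta)/(1+\theta)$ and a radial eigenvalue $\kappa=(1-2\theta)/(1+2\theta)$. Above the threshold, the formula has three consequences.
\begin{itemize}
\item As $\theta\to0$, it reduces to the Hermite levels of \cite{DH}. For positive $\theta$ these levels split.
\item At $\theta=\sqrt3/2$ the first nontrivial eigenvector changes character. Below this value it encodes the directions of the points. Above it, the eigenvector is asymptotically a function of their norms (Corollary \ref{cor:fiedler}).
\item For $d\gg\log n$, pure noise produces the outliers $(-1/3)^k$. In particular, the first nontrivial eigenvalue of $\Lrw$ tends to $8/9$, and not to $1$.
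\end{itemize}
Theorem \ref{thm:lp} extends the last statement, with an explicit constant in place of $-1/3$, to finite $p$ and well-conditioned diagonal covariances. It requires $d$ to be at least a power of $n$, and its density condition is only proved to be sufficient.

The new ingredient is the analysis of the radial motion of the walk. The hard threshold pins the length of an edge, and this changes the correlation between the norms of its endpoints. A drift estimate confines the relevant eigenfunctions to a shell of bounded width. The same estimate shows that vertices of small degree are harmless until two of them become adjacent. This obstruction, and the device of separating an independent set of low-degree vertices, have a precedent in the work of Hoffman, Kahle and Paquette on Erd\H{o}s--R\'enyi graphs \cite{HKP}. Our comparison of a kernel matrix with its integral operator follows the truncation scheme of \cite{KG}, combined with decoupling as in \cite{KRM}.

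Section \ref{sec:main} states the results and explains the strategy. Section \ref{sec:pop} computes the spectrum of the population operator, and Section \ref{sec:proofs} proves the theorems. Standard facts and two technical proofs are in the appendices.

\medskip
\noindent\textbf{Conventions.} All limits are as $n\to\infty$, and $|\cdot|$ is the Euclidean norm. Positive constants $c,C$ may change from line to line and may depend on the fixed parameters in the hypotheses, but not on $n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. We write $\|\cdot\|$ for the operator norm and $\Phi$ for the standard normal distribution function, and we set $0^0=1$. When convenient, $\Nb$ is padded with zero rows and columns at the isolated vertices.

\section{Main results and proof strategy}\label{sec:main}

\subsection{Main results}

Let $x_1,\dots,x_n$ be independent standard Gaussian vectors in $\R^d$, and take $p=2$ in \eqref{eq:K}. Both $d$ and $r$ depend on $n$. Put
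\[
\theta=\frac{r^2}{2d},\qquad q_n=\P(|x_1-x_2|\le r)=\P(\chi^2_d\le\theta d).
\]
Our standing assumption is that, for some constant $\theta_0>0$,
\begin{equation}\label{eq:assume}
d\to\infty,\qquad q_n\to0,\qquad \theta\ge\theta_0 .
\end{equation}
By the central limit theorem, the sparsity condition $q_n\to0$ means that $(1-\theta)\sqrt d\to\infty$. Define
\[
\rho=\frac{1-\theta}{1+\theta},\qquad \kappa=\frac{1-2\theta}{1+2\theta}.
\]
Let $\mathsf m_\ell$ be the dimension of the space of spherical harmonics of degree $\ell$ in $d$ variables, so that $\mathsf m_0=1$ and $\mathsf m_1=d$. Let $\cS_n$ be the multiset in which each pair $\ell,k\ge0$ contributes $\rho^\ell\kappa^k$ with multiplicity $\mathsf m_\ell$.

For a compact self-adjoint operator, or a multiset accumulating only at zero, list the positive values in decreasing order as $\lambda_j^+$ and the negative values in increasing order as $\lambda_j^-$. Pad finite lists with zeros. We compare spectra by
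\[
\dist(\mathcal A,\mathcal B)=\sup_{j\ge1}\,\max_{\pm}\,|\lambda_j^\pm(\mathcal A)-\lambda_j^\pm(\mathcal B)|.
\]
By Weyl's inequality, $\dist(\mathcal A,\mathcal B)\le\|\mathcal A-\mathcal B\|$ for operators on the same space.

To describe the threshold, let $h(z)=(z-1-\log z)/2$ and $a_*=(1+\theta)/2$. For $a\ge0$, let
\begin{equation}\label{eq:s}
s=s(a)=\min\Big\{1,\ \frac{4\theta}{1+\sqrt{1+8\theta a}}\Big\}.
\end{equation}
Thus $as^2+s=2\theta$ whenever $s<1$, and $s(a_*)=1-\rho$. For $a\ge a_*$, put
\begin{equation}\label{eq:FG}
F(a)=\tfrac12(1-s)^2a+h(s),\qquad G(a)=h(\theta)+h(2a-\theta)-2F(a).
\end{equation}
For $0<\theta<1$, the function $G$ has a unique zero $a_c$ (Lemma \ref{lem:rate}). We define
\[
\tau_c(\theta)=F(a_c).
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume} and fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\log n\ge(1+\eps)d\,\tau_c(\theta)$, then $\dist(\Nb,\cS_n)\to0$ in probability.
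\item[(ii)] Suppose that $\log n\le(1-\eps)d\,\tau_c(\theta)$ and $nq_n\ge1$. With probability $1-o(1)$, the graph has a component with at least $n^c$ vertices on which $\Nb$ has an eigenvalue within $n^{-c}$ of $1/\sqrt2$ and another within $n^{-c}$ of $-1/\sqrt2$. Since $\cS_n\subset[-1/3,1]$, it follows that $\dist(\Nb,\cS_n)\ge1/3$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For the unweighted Euclidean graph, the scaling used in \cite{DH} multiplies $\Lrw$ by $2(d+2)/r^2\sim1/\theta$. We have
\[
\lim_{\theta\to0}\frac{1-\rho^\ell\kappa^k}{\theta}=2(\ell+2k),\qquad
\rho^2-\kappa=\frac{4\theta^3}{(1+\theta)^2(1+2\theta)} .
\]
So the Hermite levels are the small-$\theta$ limit of our formula, and each level $\ell+2k\ge2$ splits when $\theta>0$. This is a statement about the formula: the theorem does not cover sequences with $\theta\to0$. Note also that \cite{DH} allows edge weights and keeps the diagonal of $\Kb$, whereas our graph is simple.
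\end{remark}

\begin{corollary}\label{cor:fiedler}
In case (i), suppose that $\theta\to\theta_\infty\in(0,1]$. With probability $1-o(1)$, the non-isolated vertices form one component. The smallest nonzero eigenvalue of $\Lrw$ is $1-\max\{\rho,\kappa^2\}+o_\P(1)$. Moreover, there are deterministic functions $f_n$ with the following property.
\begin{enumerate}
\item[(a)] If $\theta_\infty<\sqrt3/2$, the eigenvalues $\lambda^+_2(\Nb),\dots,\lambda_{d+1}^+(\Nb)$ are uniformly $\rho+o_\P(1)$. The projection onto their eigenvectors is within $o_\P(1)$, in operator norm, of the projection onto the span of the $d$ vectors $(f_n(|x_i|)x_{im})_{i\le n}$, $1\le m\le d$.
\item[(b)] If $\theta_\infty>\sqrt3/2$, the eigenvalue $\lambda_2^+(\Nb)=\kappa^2+o_\P(1)$ is simple with probability $1-o(1)$. Up to sign, its unit eigenvector is within $o_\P(1)$ of $(f_n(|x_i|))_{i\le n}$ in Euclidean norm.
\end{enumerate}
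\end{corollary}

The following examples cover the three ranges of the dimension.

\begin{example}[$d\ll\log n$]
The function $\tau_c$ is bounded on $[\theta_0,1)$. Hence part (i) applies to every radius satisfying \eqref{eq:assume}.
\end{example}

\begin{example}[$d\asymp\log n$]
Take $r=\sqrt d$. Then $\rho=1/3$ and $\kappa=0$, and numerically $\tau_c(1/2)\approx0.31$. Above the threshold, the nonzero limiting eigenvalues are $3^{-\ell}$, with multiplicity $\mathsf m_\ell$.
\end{example}

\begin{example}[$d\gg\log n$]
Let $q_n\to0$ with $q_n=n^{-\gamma+o(1)}$ and $0\le\gamma<1$. By Fact (F2) of Appendix \ref{app:facts}, $\theta\to1$ and $d\,h(\theta)=(\gamma+o(1))\log n$. By Lemma \ref{lem:rate}, part (i) applies when $\gamma<\gamma_*$ and part (ii) applies when $\gamma>\gamma_*$, where
\[
\gamma_*=\frac{29-6\sqrt6}{25}=0.5721\ldots
\]
For $\gamma<\gamma_*$, the nonzero limiting eigenvalues of $\Nb$ are $1,-\frac13,\frac19,-\frac1{27},\dots$, each of them simple.

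The threshold is not caused by isolated vertices. For $0<\gamma<3/4$, the estimates \eqref{eq:degree} and \eqref{eq:taylor} show that, on average, at least $n^{1-(\sqrt3-2\sqrt\gamma)^2+o(1)}$ vertices have conditional expected degree at most one. So the expected number of isolated vertices already diverges for $\gamma>1-\sqrt3/2=0.1339\ldots$
\end{example}

We now change the metric and the covariance. For $1\le p<\infty$ and independent standard normal variables $\xi,\xi'$, let
\[
v=v_p=\frac{\Var\big(\E[\,|\xi-\xi'|^p\mid\xi\,]\big)}{\Var\big(|\xi-\xi'|^p\big)},\qquad \kappa_p=-\frac{v}{1-v}.
\]
Expand $|\xi-\xi'|^p$ in Hermite polynomials of $(\xi-\xi')/\sqrt2$. Only even degrees $2j$ occur, and conditioning on $\xi$ multiplies the variance of the $j$th term by $4^{-j}$. Hence $0<v\le1/4$, with equality only for $p=2$. Let $\gamma_p$ be the solution in $(0,1-v)$ of
\begin{equation}\label{eq:gammap}
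\frac{2}{v}\big(\sqrt{1-v}-\sqrt\gamma\big)^2+\frac{\big(2\sqrt{1-v}-\sqrt\gamma\big)^2}{1-2v}=2 .
\end{equation}
It exists and is unique, because on this interval the left side decreases from a value above $2$ to a value at most $3/2$. We have $\kappa_2=-1/3$ and $\gamma_2=\gamma_*$.

\begin{theorem}\label{thm:lp}
Fix $1\le p<\infty$, $c_0>0$ and $\gamma<\gamma_p$. Let the $x_i$ be independent centered Gaussian vectors with covariance $\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$, where $\max_m\sigma_m/\min_m\sigma_m$ is bounded. Suppose that $d\ge n^{c_0}$ and that $q_n=\P(\|x_1-x_2\|_p\le r)$ satisfies $n^{-\gamma}\le q_n\to0$. Then
\[
\dist\big(\Nb,\{\kappa_p^k:k\ge0\}\big)\to0\quad\text{in probability}.
\]
\end{theorem}

\subsection{Proof strategy}

The first step concerns the walk on $\R^d$ that jumps from $x$ to a Gaussian point conditioned to lie within distance $r$ of $x$. Rotation invariance reduces one jump to a strongly log-concave law in the plane, whose mode is explicit. This gives a drift of the norm towards $R_*=\sqrt{a_*d}$, and the drift allows us to discard everything outside a shell of bounded width. Inside the shell, the cosine of the angle between successive points tends to $\rho$. The norms form an approximately Gaussian pair with correlation $\kappa$. The Funk--Hecke and Mehler formulas then give the eigenvalues $\rho^\ell\kappa^k$.

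The second step passes to the sample. A point with $|x|^2=ad$ has about $ne^{-dF(a)}$ neighbors, so degrees cease to concentrate at the level $\bar a$ where $dF(\bar a)=\log n$. The expected number of edges with both ends beyond that level is about $e^{-dG(\bar a)}$. If $G(\bar a)>0$, the low-degree vertices form an independent set, and the drift shows that they are a negligible fraction of every large neighborhood. They then do not affect the spectrum. If $G(\bar a)<0$, a second moment argument produces a dangling path of length two.

For Theorem \ref{thm:lp} there is no rotation invariance. We replace it by a Gaussian approximation for two distances with a common endpoint. This reduces the operator to a one-dimensional kernel, to which the same arguments apply.

\section{Spectrum of the population operator}\label{sec:pop}

For a probability measure $\nu$ and a symmetric $\{0,1\}$-valued kernel $K$, define
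\[
D(x)=\int K(x,y)\,\nu(\mathrm dy),\qquad
P(x,\mathrm dy)=\frac{K(x,y)\,\nu(\mathrm dy)}{D(x)},\qquad
\cN(x,y)=\frac{K(x,y)}{\sqrt{D(x)D(y)}} .
\]
The Markov operator $P$ is self-adjoint on $L^2(D\,\mathrm d\nu)$. Multiplication by $\sqrt D$ makes it unitarily equivalent to the integral operator $\cN$ on $L^2(\nu)$, so $\|\cN\|\le1$. For a set $H$ we write $P_H=\one_HP\one_H$ and $\cN_H=\one_H\cN\one_H$. These operators are Hilbert--Schmidt if $\inf_HD>0$.

In this section $\nu$ is the standard Gaussian measure and $K(x,y)=\one(|x-y|\le r)$. By the Funk--Hecke formula (F3), $P$ acts on a radial function times a spherical harmonic of degree $\ell$ through the radial operator
\[
P^{(\ell)}f(|x|)=\int f(|y|)\,C_\ell\Big(\frac{x\cdot y}{|x||y|}\Big)P(x,\mathrm dy).
\]
Here $C_\ell$ is the Gegenbauer polynomial with $C_\ell(1)=1$. Thus $P$ is the direct sum over $\ell$ of $\mathsf m_\ell$ copies of $P^{(\ell)}$.

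\begin{theorem}\label{thm:pop}
Assume \eqref{eq:assume}. Let $H=\{|x|\le R_H\}$, where $R_H<\infty$ and $R_H-R_*\to\infty$. Then
\[
\sup_{\ell\ge0}\dist\big(P^{(\ell)}_H,\{\rho^\ell\kappa^k:k\ge0\}\big)\to0 .
\]
Consequently $\dist(\cN_H,\cS_n)\to0$.
\end{theorem}

We first describe a single jump. For $R\ge0$, let $s=s(R^2/d)$ and
\[
\Psi(R)=\sqrt{(1-s)^2R^2+sd}.
\]

\begin{lemma}\label{lem:step}
Let $|x|=R$, and let $y$ have law $P(x,\cdot)$. Write $y=y_1x/R+w\omega$, where $w\ge0$ and $\omega$ is a unit vector orthogonal to $x$. Then $\omega$ is uniform and independent of $(y_1,w)$. For large $d$ and all $u\ge0$,
\begin{equation}\label{eq:step}
\P\Big(\big|(y_1,w)-((1-s)R,\sqrt{sd}\,)\big|>1+u\Big)\le e^{-u^2/2}.
\end{equation}
In particular, $\P(\,||y|-\Psi(R)|>1+u)\le e^{-u^2/2}$. Moreover, $\Psi(R_*)=R_*$ and
\begin{equation}\label{eq:drift}
|\Psi(R)-R_*|\le|R-R_*|-c\min\{|R-R_*|,\sqrt d\}.
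\end{equation}
\end{lemma}

\begin{proof}
The statement about $\omega$ follows from rotation invariance. The density of $(y_1,w)$ is proportional to $w^{d-2}e^{-(y_1^2+w^2)/2}$ on the half-disc $\{(y_1-R)^2+w^2\le r^2,\ w>0\}$. By Lagrange multipliers, its mode is $((1-s')R,\sqrt{s'(d-2)})$. Here $s'$ is the smaller of $1$ and the positive root of $s'^2R^2+s'(d-2)=r^2$.

We have $s\le s'\le sd/(d-2)$ and $sR\le r$. So the mode is within $O(d^{-1/2})$ of $((1-s)R,\sqrt{sd})$, and (F1) gives \eqref{eq:step}.

Put $a=R^2/d$ and $\psi(a)=(1-s)^2a+s$, so that $\Psi^2=\psi d$. Substituting $s(a_*)=1-\rho$ gives $\psi(a_*)=a_*$. Where $s=1$, the function $\Psi$ is constant. Elsewhere $\partial_as=-s^2/(1+2as)$, and hence
\[
\Psi'(R)=\sqrt{a/\psi}\,\Big(1-s-\frac{s}{1+2as}\Big).
\]
Since $\psi\ge s$, we obtain
\[
-\frac12\le-\frac{\sqrt{as}}{1+2as}\le\Psi'(R)\le\sqrt{1-s/\psi}.
\]
Thus $|\Psi'|\le1$ everywhere, and $|\Psi'|\le1-c$ on $[0,2\sqrt d]$. As $R_*\le\sqrt d$, this proves \eqref{eq:drift}.
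\end{proof}

The next lemma converts a drift into an operator norm bound.

\begin{lemma}\label{lem:local}
Let $P$ be a reversible Markov operator and $b$ a real function on its state space. Suppose that for all $x$ and $u\ge0$, a point $y$ with law $P(x,\cdot)$ satisfies
\[
\P\big(|b(y)|>|b(x)|-c\min\{|b(x)|,L\}+1+u\big)\le e^{-u^2/2}.
\]
If $M\le L$ and $W\supset\{|b|\le M\}$, then $\|P-P_W\|\le Ce^{-c'M}$, where $C,c'>0$ depend only on $c$.
\end{lemma}

\begin{proof}
The function $V=e^{|b|}$ satisfies $PV\le Ce^{-c\min\{|b|,L\}}V$. Put $W_1=\{|b|\le M/2\}$ and $W_2=\{|b|\le M\}$. The Schur test with weight $V$ gives
\[
\|\one_{W_1^c}P\one_{W_1^c}\|\le\sup_{W_1^c}PV/V\le Ce^{-cM/2}.
\]
The Cauchy--Schwarz and Markov inequalities give
\[
\|\one_{W_2^c}P\one_{W_1}\|^2\le\sup_{x\in W_1}P(x,W_2^c)\le Ce^{-M/2}.
\]
These two bounds control $\|\one_{W_2^c}P\|$, and $\|P-P_W\|\le2\|\one_{W_2^c}P\|$.
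\end{proof}

We will use the following coordinates for two independent standard Gaussian vectors $x,y$. The vectors $(x-y)/\sqrt2$ and $(x+y)/\sqrt2$ are independent and standard. Let $U$ be the squared length of the first. Let $Z$ be the component of the second along the first, and let $Y$ be the squared length of the rest of the second. Then $U\sim\chi^2_d$, $Z\sim N(0,1)$ and $Y\sim\chi^2_{d-1}$ are independent, and
\begin{equation}\label{eq:UZY}
|x-y|^2=2U,\qquad |x|^2,\ |y|^2=\tfrac12(U+Z^2+Y)\pm\sqrt U\,Z .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:pop}]
By passing to subsequences, we may assume that $\theta$ converges. Replacing $\rho$ and $\kappa$ by their limits changes all the numbers $\rho^\ell\kappa^k$ by $o(1)$, uniformly. Put $A(x)=(|x|^2-a_*d)/\sqrt d$. Fix $M$ and let $W=\{|A|\le M\}$.

\medskip\noindent\textbf{Step one: restriction to a shell.}
For large $n$, we have $\{||x|-R_*|\le M/3\}\subset W\subset H$. Lemmas \ref{lem:step} and \ref{lem:local}, with $b(x)=|x|-R_*$, give $\|P_H-P_W\|\le Ce^{-cM}$. The same bound holds for each $P^{(\ell)}$.

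\medskip\noindent\textbf{Step two: the angle.}
By \eqref{eq:step}, uniformly over $x\in W$, the cosine $t=y_1/|y|$ tends to $\rho$ in probability under $P(x,\cdot)$. By (F3), $C_\ell(t)$ is the mean of $z^\ell$, where $z=t+\mathrm i\sqrt{1-t^2}\,\zeta$ and $\zeta\to0$ in probability. We always have $|z|\le1$. When $|z|\le(1+\rho)/2$, we have $|z^\ell-\rho^\ell|\le C|z-\rho|$ for all $\ell$. The Schur test with weight one therefore yields
\[
\sup_\ell\big\|P^{(\ell)}_W-\rho^\ell P^{(0)}_W\big\|
\le\sup_\ell\sup_{x\in W}\int|C_\ell(t)-\rho^\ell|\,P(x,\mathrm dy)\to0 .
\]

\medskip\noindent\textbf{Step three: the norm.}
Let $J_n$ be the density of $(A,A')=(A(x),A(y))$ given $|x-y|\le r$. In \eqref{eq:UZY}, this conditioning only restricts $U$ to $(0,\theta d]$. On that interval, the logarithmic derivative of the density of $U$ is at least $c(1-\theta)$. So $\theta d-U$ is dominated by an exponential variable of mean $C/(1-\theta)=o(\sqrt d)$. Also, the density divided by $U$ is increasing there, so $\E[d/U]\le2/\theta$. Now
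\[
A-A'=2\sqrt{U/d}\,Z,\qquad A+A'=\frac{(U-\theta d)+Z^2+(Y-d)}{\sqrt d}.
\]
Given $U$, the density of this pair is a normal density times a shifted and rescaled $\chi^2_{d-1}$ density. It is bounded by $C\sqrt{d/U}$, which is uniformly integrable. By the local limit theorem for $Y$, it follows that $J_n$ converges locally uniformly to a Gaussian density $J$. Under $J$, the variables $A+A'\sim N(0,2)$ and $A-A'\sim N(0,4\theta)$ are independent, with $\theta$ at its limiting value. The correlation of $A$ and $A'$ under $J$ is therefore $\kappa$.

Let $j_n$ and $j$ be the marginals of $J_n$ and $J$. On $[-M,M]$, the functions $j_n$ are bounded below for large $n$. They converge to $j$ in $L^1$ by Scheff\'e's lemma. The operator $P^{(0)}_W$ is unitarily equivalent to the operator on $L^2([-M,M])$ with kernel $J_n(A,A')/\sqrt{j_n(A)j_n(A')}$. These kernels are uniformly bounded and converge in measure. Hence the operators converge, in Hilbert--Schmidt norm, to the restriction of the operator $\mathcal M$ with kernel $J(A,A')/\sqrt{j(A)j(A')}$.

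By Mehler's formula (F4), $\mathcal M$ is compact with eigenvalues $\kappa^k$. Its restrictions to $[-M,M]$ converge to it in norm as $M\to\infty$. Letting $n\to\infty$ and then $M\to\infty$ proves the first claim. The second follows by taking direct sums.
\end{proof}

\section{Proof of main results}\label{sec:proofs}

\subsection{From the operator to the graph}

The following proposition holds for any $\nu$ and $K$ as at the start of Section \ref{sec:pop}. Both may depend on $n$. The graph is formed by applying $K$ to $n$ independent points with law $\nu$.

\begin{proposition}\label{prop:sample}
Suppose that the state space is the disjoint union of sets $H$ and $S$ such that
\begin{equation}\label{eq:H}
\frac{n\inf_HD}{\log n}\to\infty,\qquad
n^2\iint_{S\times S}K\dd\nu\dd\nu\to0,\qquad
\sup_{x\in H}P(x,S)\to0 .
\end{equation}
Then $\dist(\Nb,\cN_H)\to0$ in probability.

More precisely, there is a sequence $\eta_n\to0$ with the following property. Let $\Lambda$ be the diagonal matrix of the eigenvalues of $\cN_H$ of modulus above $\eta_n$. Let $\phi_j$ be corresponding orthonormal eigenfunctions, and let $\Vb=(\phi_j(x_i)/\sqrt n)_{i,j}$. Then, in probability,
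\begin{equation}\label{eq:V}
\|\Vb^\top\Vb-\mathbf I\|\to0,\qquad\|\Nb-\Vb\Lambda\Vb^\top\|\to0 .
\end{equation}
\end{proposition}

\begin{proof}
Identify each vertex with its location. By the second condition, with probability $1-o(1)$ there is no edge inside $S$. By the other two conditions, Chernoff's inequality and a union bound, the following also holds with probability $1-o(1)$, uniformly over $i\in H$. The degree of $i$ is $(1+o(1))nD(x_i)$, and only a fraction $o(1)$ of its neighbors lie in $S$. For all vectors $f$ and $g$,
\[
\Big|\sum_{i\in H,\,j\in S}\Nb(i,j)f_ig_j\Big|^2
\le\Big(\sum_{i\in H,\,j\in S}\frac{\Kb(i,j)f_i^2}{\deg i}\Big)\Big(\sum_{i\in H,\,j\in S}\frac{\Kb(i,j)g_j^2}{\deg j}\Big)\le o(1)|f|^2|g|^2,
\]
where isolated vertices are omitted from the sums. So only the $H\times H$ block of $\Nb$ matters. Replacing its degrees by $nD(x_i)$ changes it by $o(1)$ in norm. Thus $\Nb$ is within $o(1)$ of the matrix with zero diagonal and off-diagonal entries $\cN_H(x_i,x_j)/n$.

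Both $\cN_H(x,y)$ and $\int\cN_H(x,y)^2\,\nu(\mathrm dy)$ are at most $1/\inf_HD=o(n/\log n)$. Lemma \ref{lem:kernel} now gives \eqref{eq:V}. Finally, $\Vb$ is within $o_\P(1)$ of the isometry $\Vb(\Vb^\top\Vb)^{-1/2}$, so Weyl's inequality gives the first claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i) and Corollary \ref{cor:fiedler}}

We need some properties of the functions in \eqref{eq:FG}. They are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:rate}
Let $\theta_0\le\theta<1$ and $a\ge a_*$.
\begin{enumerate}
\item[(a)] $F'(a)=(1-s)/2$ and $F(a_*)=h(\theta)-h(a_*)$. The function $G$ has exactly one zero $a_c$, and $a_c>1$.
\item[(b)] $\tau_c(\theta)\asymp(1-\theta)^2$ and $a_c-a_*\asymp1-\theta$. Moreover, $h(\theta)/\tau_c(\theta)\to\gamma_*$ as $\theta\to1$.
\item[(c)] Fix $\eps\in(0,1)$. If $F(a)\ge(1+\eps)\tau_c(\theta)$, then $G(a)\ge c\min\{F(a),\sqrt{F(a)}\}$. If $F(a)\le(1-\eps)\tau_c(\theta)$, then $G(a)\le-cF(a)$.
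\end{enumerate}
\end{lemma}

For $R\ge R_*$, write $I(R)=d\,F(R^2/d)$. Part (a) and \eqref{eq:FG} give
\begin{equation}\label{eq:lip}
I'(R)=(1-s)R\le\sqrt{2I(R)},\qquad\text{so that $\sqrt{2I}$ is $1$-Lipschitz.}
\end{equation}

\begin{lemma}
The function $D(x)$ is nonincreasing in $|x|$. If $|x|=R\ge R_*$ and $I=I(R)$, then
\begin{equation}\label{eq:degree}
c\exp\Big(-I-C\sqrt{\min\{I,\sqrt{dI}\,\}}\Big)\le D(x)\le e^{-I}.
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity is Anderson's inequality. Put $a=R^2/d$, $Q=|y-x|^2$ and $\beta=(1-s)/(2s)$. Tilting $\nu$ by $e^{-\beta Q}$ gives the Gaussian law with mean $(1-s)x$ and covariance $s\mathbf I$. Writing $\E_s$ for expectation under this law, we have
\[
D(x)=e^{-I}\,\E_s\big[e^{\beta(Q-r^2)}\one(Q\le r^2)\big].
\]
This proves the upper bound.

Under the tilted law, $Q$ has mean $r^2$ and variance $\varsigma^2=2s^2d+4s^3ad\le10sd$. It is a multiple of a noncentral $\chi^2_d$ variable, so it is asymptotically normal, uniformly in $x$. Hence $Q\in[r^2-\varsigma,r^2]$ with probability at least $c$, and $D(x)\ge ce^{-I-\beta\varsigma}$. Finally, $1/s\le C\sqrt a$ and $a\ge1/2$, so
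\[
(\beta\varsigma)^2\le Cd(1-s)^2\sqrt a\le Cd\min\{F(a),\sqrt{F(a)}\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Put $X=\min\{\log n,\sqrt{d\log n}\}$, so that $\sqrt{\log n}\le X\le\log n$. Define $R_H=\sqrt{a_Hd}$ by
\[
I(R_H)=\log n-X^{3/4}.
\]
For large $n$ this has a solution, and $F(a_H)\ge(1+\eps/2)\tau_c(\theta)$. Let $H=\{|x|\le R_H\}$, and let $S$ be its complement. We verify the three conditions in \eqref{eq:H}.

First, \eqref{eq:degree} gives $n\inf_HD\ge c\exp(X^{3/4}-C\sqrt X)\gg\log n$.

Second, suppose that $x,y\in S$ and $|x-y|\le r$. By \eqref{eq:UZY}, $U\le\theta d$ and $Z^2+Y\ge(2a_H-\theta)d$. These two events are independent. By (F2) and Lemma \ref{lem:rate}(c),
\[
n^2\iint_{S\times S}K\dd\nu\dd\nu\le n^2e^{-dh(\theta)-dh(2a_H-\theta)}=e^{2X^{3/4}-dG(a_H)}\le e^{2X^{3/4}-cX}\to0 .
\]

Third, since $a_c>1$, we have $I(\sqrt d)\le d\,\tau_c(\theta)\le\log n/(1+\eps)$. Therefore \eqref{eq:lip} gives
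\begin{equation}\label{eq:RH}
R_H-\sqrt d\ge c\sqrt{\log n}.
\end{equation}
Let $R\le R_H$ and $s_H=s(a_H)$. Since $s$ is nonincreasing,
\[
\Psi(R)^2\le(1-s)R_H^2+sd\le R_H^2-s_H(R_H^2-d).
\]
Hence $R_H-\Psi(R)\ge s_H(R_H-\sqrt d)/2$. If $a_H\le4$, this is at least $c\sqrt{\log n}$ by \eqref{eq:RH}. If $a_H>4$, it is at least $c\sqrt d$, because $s_H\ge c/\sqrt{a_H}$. In both cases it diverges, so Lemma \ref{lem:step} gives $\sup_{x\in H}P(x,S)\to0$.

Proposition \ref{prop:sample} thus applies. By \eqref{eq:RH}, so does Theorem \ref{thm:pop}. Together they prove the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fiedler}]
We always have $\kappa<\rho$. The difference $\rho-\kappa^2$ has the sign of $3-4\theta^2$. So the value $1$ is simple and isolated in $\cS_n$, and the next value is $\max\{\rho,\kappa^2\}$. The multiplicity of the eigenvalue $1$ of $\Nb$ is the number of components, which proves the first assertions.

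In case (a), the value $\rho$ is separated from the rest of $\cS_n$ and comes only from $(\ell,k)=(1,0)$. By Theorem \ref{thm:pop}, the corresponding eigenspace of $\cN_H$ consists of one radial function times the linear functions. In case (b), the value $\kappa^2$ is separated from the rest and comes only from $(\ell,k)=(0,2)$, so the eigenfunction is radial. Both conclusions follow from \eqref{eq:V} and the Davis--Kahan theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}

By (F2), the assumption $nq_n\ge1$ implies $d\,h(\theta)\le\log n$. With Lemma \ref{lem:rate}(b), this gives $\log n\asymp d(1-\theta)^2$. By Lemma \ref{lem:rate}(a), $I(R_*)\le(1-c)\log n$. Define $\bar R=\sqrt{\bar ad}$ by $I(\bar R)=\log n$. Then $a_*<\bar a<a_c$. By \eqref{eq:lip} and Lemma \ref{lem:rate}(c),
\begin{equation}\label{eq:below}
\bar R-R_*\ge c\sqrt{\log n},\qquad d\,G(\bar a)\le-c\log n .
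\end{equation}
For a small constant $c_1>0$, define a shell and an inner ball by
\[
\mathcal A=\{\bar R\le|x|\le\bar R+3\},\qquad \mathcal B=\{|x|\le\bar R-c_1\sqrt{\log n}\}.
\]

\medskip\noindent\textbf{Step one: neighborhoods.}
By \eqref{eq:lip} and \eqref{eq:degree}, $n^{-o(1)}\le nD\le1$ on $\mathcal A$. On $[R_*,\bar R]$ we have $I'\ge\rho R_*\gtrsim\sqrt{\log n}$, so $nD\ge n^c$ on $\mathcal B$. By Chernoff's inequality, with probability $1-o(1)$ every vertex in $\mathcal B$ has degree at least $n^{c}$. If $c_1$ is small enough, Lemma \ref{lem:step} and \eqref{eq:below} give
\begin{equation}\label{eq:inner}
P(x,\mathcal B)\ge1-n^{-c}\qquad(x\in\mathcal A).
\end{equation}
We also claim that
\begin{equation}\label{eq:codeg}
P\big(x,\{y:|y-x'|\le r\}\big)\le n^{-c}\qquad(x,x'\in\mathcal A,\ |x-x'|\ge r/2).
\end{equation}
To see this, let $1\le u\le\sqrt d$. By Lemma \ref{lem:step} and (F3), outside an event of probability $Ce^{-cu^2}$ we have
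\[
|y-x|^2=r^2+O(u\sqrt d),\qquad y\cdot(x-x')=(1-s)\,x\cdot(x-x')+O(u\sqrt d).
\]
Since $|x|^2-|x'|^2=O(\sqrt d)$, it follows that
\[
|y-x'|^2=r^2+(1-s)|x-x'|^2+O(u\sqrt d).
\]
The middle term is at least $\rho r^2/4\gtrsim\sqrt{d\log n}$. Taking $u$ to be a small multiple of $\sqrt{\log n}$ proves \eqref{eq:codeg}.

\medskip\noindent\textbf{Step two: edges inside the shell.}
Call $(x,x')$ a \emph{candidate} if $x,x'\in\mathcal A$ and $r/2\le|x-x'|\le r$. Let $\pi_n$ be the probability that $(x_1,x_2)$ is a candidate. By \eqref{eq:UZY}, a sufficient condition for large $d$ is
\[
\theta d-\sqrt d\le U\le\theta d,\qquad|Z|\le1,\qquad3\sqrt d\le Y-(2\bar a-\theta)d\le4\sqrt d .
\]
Both $\theta$ and $2\bar a-\theta$ are $1+O(\sqrt{\log n/d})$ and lie in a compact subset of $(0,\infty)$. The density estimate in (F2) and \eqref{eq:below} therefore give
\[
n^2\pi_n\ge n^2e^{-dh(\theta)-dh(2\bar a-\theta)-O(\sqrt{\log n})}=e^{-dG(\bar a)-O(\sqrt{\log n})}\ge n^c .
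\]

\medskip\noindent\textbf{Step three: dangling paths.}
Call $(i,j)$ \emph{pendant} if $(x_i,x_j)$ is a candidate, $\deg i=1$, $\deg j=2$, and the other neighbor of $j$ lies in $\mathcal B$. Let $T_n$ be the number of pendant pairs.

Given a candidate $(x_1,x_2)$, the other points are independent. By \eqref{eq:inner} and \eqref{eq:codeg}, the pair $(1,2)$ is pendant with conditional probability $(1+o(1))w(x_1,x_2)$, uniformly, where
\[
w(x_1,x_2)=nD(x_2)\,e^{-nD(x_1)-nD(x_2)}\ge n^{-o(1)} .
\]
Let $\bar w$ be the mean of $w$ over candidates. Then $\E T_n=(1+o(1))n^2\pi_n\bar w\to\infty$.

Distinct pendant pairs have no common vertex. Condition on $(x_1,x_2)$ and $(x_3,x_4)$ both being candidates. The law of the second pair is rotation invariant, and all squared norms are at least $\theta d$. By (F3), the four cross distances are at least $r/2$, except with probability $Ce^{-cd}\le n^{-c}$. When they are, \eqref{eq:codeg} applies to all six pairs of points. The conditional probability that both pairs are pendant is then at most
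\[
(1+o(1))\,w(x_1,x_2)\,w(x_3,x_4)+n^{-c},
\]
where the last term covers the case that $2$ and $4$ have the same neighbor in $\mathcal B$. Since $\bar w\ge n^{-o(1)}$, we obtain $\E T_n^2\le\E T_n+(1+o(1))(\E T_n)^2$. By Chebyshev's inequality, $T_n\ge1$ with probability $1-o(1)$.

Let $(i,j)$ be pendant, and let $l\in\mathcal B$ be the other neighbor of $j$. The unit vectors $f_\pm=(e_i\pm e_j)/\sqrt2$ satisfy
\[
\Big|\Nb f_\pm\mp\frac1{\sqrt2}f_\pm\Big|=\frac1{2\sqrt{\deg l}}\le n^{-c}.
\]
They are supported on the component of $l$, which has at least $n^c$ vertices. The block of $\Nb$ on this component is symmetric, so it has the two required eigenvalues. \qed

\subsection{Proof of Theorem \ref{thm:lp}}

Now $\nu$ is the given Gaussian law and $K(x,y)=\one(\|x-y\|_p\le r)$. Write $x=(\sigma_m\xi_m)_m$ and $y=(\sigma_m\eta_m)_m$. The Hoeffding decomposition of the standardized sum $\|x-y\|_p^p$ shows that, for some $t=t_n$,
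\[
K(x,y)=\one\big(\sqrt v\,(\alpha(x)+\alpha(y))+\sqrt{1-2v}\,z(x,y)\le-t\big),
\]
where
\[
\alpha(x)=\sum_mw_mg_1(\xi_m),\qquad z(x,y)=\sum_mw_mg_2(\xi_m,\eta_m).
\]
The weights are proportional to $\sigma_m^p$, with $\sum w_m^2=1$ and $w_m\le Cd^{-1/2}$. The functions $g_1$ and $g_2$ are centered, have unit variance, and grow at most like a $p$th power. The function $g_2$ is symmetric and has mean zero in each argument separately.

Call an event \emph{negligible} if its probability is at most $\exp(-d^c)$ for large $n$. Since $d\ge n^{c_0}$, this is smaller than every power of $n$.

\medskip\noindent\textbf{Step one: Gaussian approximation.}
Given $x$ and $x'$, the vector $(\alpha(y),z(x,y),z(x',y))$ is a sum of $d$ independent centered vectors. Its conditional covariance is a sum of independent terms in $(\xi_m,\xi'_m)$, with total mean $\mathbf I_3$. Truncate all the standard normal coordinates at $d^{1/(100p)}$. This affects only a negligible event, and it changes means and covariances by a negligible amount. The summands are then bounded by $Cd^{-0.49}$.

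By Hoeffding's inequality, the conditional covariance is $\mathbf I_3+O(d^{-1/4})$ outside a negligible set of pairs $(x,x')$. For the remaining pairs, Zaitsev's theorem (F5) gives a coupling with independent standard normal variables such that
\begin{equation}\label{eq:couple}
\big|(\alpha(y),z(x,y),z(x',y))-(Z_0,Z_1,Z_2)\big|\le Cd^{-1/5}
\end{equation}
outside a negligible event.

The law of $\alpha$ is continuous. Let $\hat\alpha$ be the increasing function of $\alpha$ that is exactly standard normal. By \eqref{eq:couple}, $|\hat\alpha-\alpha|\le Cd^{-1/5}$ outside a negligible set. We may therefore replace $\alpha$ by $\hat\alpha$, at the price of errors $O(d^{-1/5})$ in the arguments. Such errors are harmless because, uniformly in $u$,
\begin{equation}\label{eq:Phi}
\Phi(u+O(d^{-1/5}))=(1+O(n^{-c}))\Phi(u)+O(n^{-10}).
\end{equation}
Define
\[
\bar K(\alpha,\alpha')=\Phi\Big(-\frac{t+\sqrt v(\alpha+\alpha')}{\sqrt{1-2v}}\Big),\qquad
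\bar D(\alpha)=\E\bar K(\alpha,Z_0)=\Phi\Big(-\frac{t+\sqrt v\alpha}{\sqrt{1-v}}\Big).
\]
We view these as functions of the points through $\hat\alpha$. By Fubini's theorem, there is a negligible set $\mathcal E$ of points $x$ outside which the coupling of $(\hat\alpha(y),z(x,y))$ with $(Z_0,Z_1)$ is available and $\hat\alpha(x)$ is close to $\alpha(x)$. Off $\mathcal E$ we have $D=(1+O(n^{-c}))\bar D+O(n^{-10})$.

It follows that $q_n\sim\Phi(-t)$ and $t\to\infty$. Put $T=\sqrt{2\log n}$. Passing to a subsequence, we may assume that $t/T\to\sqrt{\gamma_0}$ with $0\le\gamma_0<\gamma_p$.

\medskip\noindent\textbf{Step two: the conditions \eqref{eq:H}.}
For a small $\delta>0$, let
\[
u_0=\frac{\sqrt{1-v}-\sqrt{\gamma_0}}{\sqrt v}-\delta>0,\qquad H=\{\hat\alpha\le u_0T\}\setminus\mathcal E .
\]
On $H$ we have $\bar D\ge n^{-1+c}$, so $D=(1+o(1))\bar D$ there and the first condition holds.

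Outside a negligible event, an edge inside $S=H^c$ forces
\[
\hat\alpha(x)+Z_0\ge2u_0T-1\qquad\text{and}\qquad\sqrt{1-2v}\,Z_1\le-t-2\sqrt v\,u_0T+1 .
\]
The variables $\hat\alpha(x),Z_0,Z_1$ are independent and standard normal. So this has probability $n^{-\Theta+o(1)}$, where
\[
\Theta=2u_0^2+\frac{(\sqrt{\gamma_0}+2\sqrt v\,u_0)^2}{1-2v}.
\]
At $\delta=0$, the exponent $\Theta$ is the left side of \eqref{eq:gammap} at $\gamma_0$. Hence $\Theta>2$ for small $\delta$, which is the second condition.

Since $\bar K$ is decreasing in $\alpha'$, conditioning on adjacency can only reduce the upper tail of $Z_0$. With \eqref{eq:Phi}, this gives $\sup_HP(x,S)\le2\Phi(1-u_0T)+o(1)\to0$. Proposition \ref{prop:sample} therefore applies.

\medskip\noindent\textbf{Step three: reduction to one dimension.}
Put $\tilde D=\max\{\bar D,1/n\}$. Define kernels
\[
\mathcal R(x,y)=\frac{K(x,y)-\bar K(x,y)}{\sqrt{\tilde D(x)\tilde D(y)}},\qquad
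\bar\cN(x,y)=\frac{\bar K(x,y)}{\sqrt{\bar D(x)\bar D(y)}} .
\]
Expand $\int(K-\bar K)(x,y)\,(K-\bar K)(x',y)\,\tilde D(y)^{-1}\nu(\mathrm dy)$ into four terms. For pairs $(x,x')$ outside a negligible set, \eqref{eq:couple} and \eqref{eq:Phi} show that each term equals, up to its sign,
\[
(1+O(n^{-c}))\,\E\Big[\frac{\bar K(\hat\alpha(x),Z_0)\,\bar K(\hat\alpha(x'),Z_0)}{\tilde D(Z_0)}\Big]+O(n^{-9}).
\]
The main terms cancel. For these pairs, the kernel of $\mathcal R^2$ is thus bounded in absolute value by $Cn^{-c}\bar\cN^2(x,x')+Cn^{-8}$, where $\bar\cN^2$ is the kernel of the squared operator. For all other pairs it is at most $n^2$. As $\|\bar\cN\|\le1$, we conclude that $\|\mathcal R\|\to0$.

Restoring $\mathcal E$ has a negligible effect in Hilbert--Schmidt norm. Hence $\dist(\cN_H,\bar P_{(-\infty,u_0T]})\to0$, where $\bar P$ is the reversible chain on $\R$ defined by $\bar K$ and the standard normal law.

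\medskip\noindent\textbf{Step four: the one-dimensional chain.}
Put $b=\alpha+\sqrt v\,t$. From the state $\alpha$, the chain draws a standard Gaussian pair $(\alpha',z)$ conditioned on the half-plane $\sqrt v\,\alpha'+\sqrt{1-2v}\,z\le-t-\sqrt v\,\alpha$. At the mode of this law,
\[
b'=\min\{\sqrt v\,t,\ \kappa_pb\},\qquad\text{so that}\quad|b'|\le|b|/3 .
\]
By (F1) and Lemma \ref{lem:local}, restricting $\bar P$ to $\{|b|\le M\}$ changes it by at most $Ce^{-cM}$. For large $n$, this interval lies inside $(-\infty,u_0T]$.

For independent standard normal $\alpha,\alpha',z$, let $\Xi=\sqrt v(\alpha+\alpha')+\sqrt{1-2v}\,z$. The pair $(\alpha-\sqrt v\,\Xi,\ \alpha'-\sqrt v\,\Xi)$ is independent of $\Xi$. It is Gaussian, with variances $1-v$ and covariance $-v$. Conditionally on $\Xi\le-t$, we have $\Xi+t\to0$ in probability. So the stationary density of $(b,b')$ converges uniformly to a Gaussian density with correlation $\kappa_p$. The last two paragraphs of the proof of Theorem \ref{thm:pop} now give $\dist(\bar P_{(-\infty,u_0T]},\{\kappa_p^k\})\to0$. \qed

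\appendix

\section{Technical background}\label{app:facts}

\noindent\textbf{(F1) Strongly log-concave laws in the plane.}
Let $z$ have density proportional to $e^{-g}$ on a convex subset of $\R^2$. Suppose that $g-|\cdot|^2/2$ is convex and that $g$ is minimized at $z_*$. Then $\P(|z-z_*|>u)\le e^{-u^2/2}$.

Indeed, along each ray from $z_*$, the function $t\mapsto g(z_*+t\omega)-t^2/2$ is convex with nonnegative derivative at $0$. So the density of $|z-z_*|$ is $te^{-t^2/2}$ times a nonincreasing function.

\medskip\noindent\textbf{(F2) Chi-square estimates.}
Chernoff's bound gives $\P(\chi^2_d\le zd)\le e^{-dh(z)}$ for $z\le1$, and $\P(\chi^2_d\ge zd)\le e^{-dh(z)}$ for $z\ge1$. By Stirling's formula, the densities of $\chi^2_d$ and $\chi^2_{d-1}$ at $zd$ are of order $d^{-1/2}e^{-dh(z)}$, uniformly for $z$ in compact subsets of $(0,\infty)$.

\medskip\noindent\textbf{(F3) The sphere} (see \cite[Chapter 2]{AH} for the first two statements)\textbf{.}
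Let $\omega$ be a unit vector in $\R^d$. The average of a spherical harmonic of degree $\ell$ over the unit vectors $\omega'$ with $\omega\cdot\omega'=t$ is $C_\ell(t)$ times its value at $\omega$. Moreover,
\[
C_\ell(t)=\E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^\ell ,
\]
where $\zeta$ is one coordinate of a uniform unit vector in $\R^{d-1}$. A coordinate of a uniform unit vector in $\R^m$ exceeds $u$ in modulus with probability at most $2e^{-mu^2/2}$.

\medskip\noindent\textbf{(F4) Mehler's formula} \cite[Chapter 4]{Jan}\textbf{.}
Let $(A,A')$ be a centered Gaussian pair with equal variances and correlation $\kappa\in(-1,1)$. The operator $f\mapsto\E[f(A')\mid A]$ is diagonal in the Hermite basis, with eigenvalues $\kappa^k$, $k\ge0$.

\medskip\noindent\textbf{(F5) Zaitsev's theorem} \cite{Zai}\textbf{.}
Let $\Xi$ be a sum of independent centered vectors in $\R^3$, each of length at most $\tau$. Let $Z$ be a centered Gaussian vector with the same covariance. For each $u>0$, there is a coupling with $\P(|\Xi-Z|>u)\le Ce^{-cu/\tau}$, where the constants are absolute. The coupling form follows from the bound in \cite{Zai} by the Strassen--Dudley theorem.

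\medskip\noindent\textbf{(F6) Rudelson's inequality} \cite{Rud,Oli}\textbf{.}
Let $v_1,\dots,v_m$, with $m\le n$, be independent bounded random vectors in a Hilbert space. Put $\Gamma=\sum_i\E[v_i\otimes v_i]$ and $L=\E\max_i|v_i|^2$. Then
\[
\E\Big\|\sum_iv_i\otimes v_i-\Gamma\Big\|\le C\big(\sqrt{\|\Gamma\|L\log n}+L\log n\big).
\]
In particular, $\E\|\sum_iv_i\otimes v_i\|\le2\|\Gamma\|+CL\log n$. The ambient dimension does not enter, because after symmetrization one works in the span of the $v_i$.

\section{Proofs of additional lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:rate}]
(a) We have
\[
F(a)=\max_{\beta\ge0}\Big\{-2\theta\beta+\tfrac12\log(1+2\beta)+\frac{\beta a}{1+2\beta}\Big\},
\]
and the maximum is attained at $1+2\beta=1/s$. Hence $\partial_aF=(1-s)/2$ and $\partial_\theta F=-(1-s)/s$. Substituting $s(a_*)=2\theta/(1+\theta)$ gives
\[
F(a_*)=h(\theta)-h(a_*),\qquad G(a_*)=\tfrac12\log(1-\rho^2)<0 .
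\]
Next,
\[
G'(a)=s-\frac1{2a-\theta}
\]
has the sign of $4\theta/s-3-\theta s$, which increases with $a$. As $a\to\infty$, uniformly for $\theta\in[\theta_0,1]$, we have $G'\sim\sqrt{2\theta/a}$ and $F\sim a/2$. So $G$ first decreases and then increases to infinity. It has a single zero $a_c$, at which it changes sign, and $a_c$ is continuous in $\theta$.

At $a=1$ we have $\theta=s(1+s)/2$, and
\[
\partial_\theta G(1)=-\frac{1-\theta}{\theta(2-\theta)}+\frac{2(1-s)}{s}
=\frac{1-s}{s}\Big(2-\frac{2+s}{(1+s)(2-\theta)}\Big)>0 .
\]
Since $G(1)=0$ at $\theta=1$, we get $G(1)<0$ for $\theta<1$. Thus $a_c>1$.

(b) Put $e=1-\theta$ and $z=a-1$, so that $z\ge-e/2$. Near $(e,z)=(0,0)$, we have $1-s=(z+2e)/3+O((e+|z|)^2)$. Up to errors $O((e+|z|)^3)$,
\begin{equation}\label{eq:taylor}
h(\theta)=\frac{e^2}4,\qquad F=\frac{(z+2e)^2}{12},\qquad G=\frac{5z^2+2ze-e^2}{6}.
\end{equation}
On the cone $\{e\ge0,\ z\ge-e/2\}$, we have $z+2e\asymp e+|z|$. The last quadratic form vanishes there only on the ray $z=z_0e$, where $z_0=(\sqrt6-1)/5$, and it changes sign across that ray. Hence $a_c=1+(z_0+o(1))e$ as $\theta\to1$, and
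\[
\frac{h(\theta)}{\tau_c(\theta)}\to\frac{3}{(z_0+2)^2}=\frac{29-6\sqrt6}{25}.
\]
Together with continuity, this proves (b).

(c) Near $(\theta,a)=(1,1)$, both inequalities follow from \eqref{eq:taylor} by homogeneity. For large $a$, only the first hypothesis can hold, and its conclusion follows from the asymptotics of $G'$ and $F$. The remaining pairs $(\theta,a)$ lie in a compact set, in which we allow $\theta=1$ and put $\tau_c(1)=0$. At $\theta=1$, the formula for $G'$ gives $G(a)>0$ for all $a>1$. So on this compact set $G$ has the sign of $F-\tau_c$, and (c) follows by continuity.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $\mathcal A$ be a symmetric kernel on a probability space, with operator norm at most one. Suppose that
\[
|\mathcal A(x,y)|\le n\delta_n,\qquad\int\mathcal A(x,y)^2\,\nu(\mathrm dy)\le n\delta_n
\]
for all $x,y$, where $\delta_n\log n\to0$. Let $\mathbf A$ have zero diagonal and off-diagonal entries $\mathcal A(x_i,x_j)/n$, for independent points $x_i$ with law $\nu$. Define $\Lambda$ and $\Vb$ from $\mathcal A$ as in Proposition \ref{prop:sample}. If $\eta_n\to0$ slowly enough, then $\|\Vb^\top\Vb-\mathbf I\|\to0$ and $\|\mathbf A-\Vb\Lambda\Vb^\top\|\to0$ in probability.
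\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$ in place of $\eta_n$. Write $\mathcal A=\mathcal A_1+\mathcal A_2$, where
\[
\mathcal A_1(x,y)=\sum_{|\lambda_j|>\eta}\lambda_j\phi_j(x)\phi_j(y)
\]
and $\phi_j=\mathcal A\phi_j/\lambda_j$ pointwise. Bessel's inequality gives $\sum_j\lambda_j^2\phi_j(x)^2\le n\delta_n$. Consequently, each row of $\Vb$ has squared length at most $\delta_n/\eta^2$, and (F6) gives $\E\|\Vb^\top\Vb-\mathbf I\|\to0$. It also follows that
\[
|\mathcal A_1|\le\frac{n\delta_n}\eta,\qquad|\mathcal A_2|\le\frac{2n\delta_n}\eta,\qquad\int\mathcal A_2(x,y)^2\,\nu(\mathrm dy)\le n\delta_n,\qquad\|\mathcal A_2\|\le\eta .
\]
The diagonal of $\Vb\Lambda\Vb^\top$ is thus $o(1)$. It remains to bound the matrix $\mathbf B$ with zero diagonal and off-diagonal entries $\mathcal A_2(x_i,x_j)/n$.

For $J\subset\{1,\dots,n\}$, let $\mathbf B_J$ retain the entries with $i\in J$ and $j\notin J$. The average of $\mathbf B_J$ over all $J$ is $\mathbf B/4$, so $\E\|\mathbf B\|\le4\max_J\E\|\mathbf B_J\|$.

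Fix $J$ and condition on $(x_i)_{i\in J}$. The columns $c_j$ of $\mathbf B_J$ are then independent. The sum $\Gamma$ of their second moment matrices is at most the Gram matrix of the functions $v_i=\mathcal A_2(x_i,\cdot)/\sqrt n$, $i\in J$, in $L^2(\nu)$. Applying (F6) to the $v_i$ gives
\[
\E\|\Gamma\|\le\E\Big\|\sum_{i\in J}v_i\otimes v_i\Big\|\le2\eta^2+C\delta_n\log n .
\]
Given $x_j$, the quantity $|c_j|^2$ is a sum of independent nonnegative terms. Their total mean is at most $\delta_n$, and each is at most $4\delta_n^2/\eta^2$. An exponential moment bound gives
\[
\E\max_j|c_j|^2\le2\delta_n+4\eta^{-2}\delta_n^2\log n .
\]
Applying (F6) conditionally to the columns, and then averaging, yields $\E\|\mathbf B_J\|^2\le4\eta^2+o(1)$, uniformly in $J$. Thus $\E\|\mathbf B\|\le8\eta+o(1)$. Letting $\eta$ tend to zero slowly with $n$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

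\bibitem{AABR} K. Adhikari, R. J. Adler, O. Bobrowski and R. Rosenthal. On the spectrum of dense random geometric graphs. \emph{Ann. Appl. Probab.} 32 (2022).

\bibitem{AH} K. Atkinson and W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.

\bibitem{BN} M. Belkin and P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. \emph{Neural Comput.} 15 (2003).

\bibitem{CG} J. Calder and N. Garc\'ia Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. \emph{Appl. Comput. Harmon. Anal.} 60 (2022).

\bibitem{CZ} Y. Cao and Y. Zhu. Spectra of high-dimensional sparse random geometric graphs. arXiv:2507.06556.

\bibitem{CL} R. R. Coifman and S. Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 21 (2006).

\bibitem{DH} X. Ding and Y. Hu. On the edge eigenvalues of sparse random geometric graphs. arXiv:2509.07372.

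\bibitem{DW} X. Ding and H.-T. Wu. Impact of signal-to-noise ratio and bandwidth on graph Laplacian spectrum from high-dimensional noisy point cloud. arXiv:2011.10725.

\bibitem{EK} N. El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.} 38 (2010).

\bibitem{EAGR} V. Erba, S. Ariosto, M. Gherardi and P. Rotondo. Random geometric graphs in high dimension. \emph{Phys. Rev. E} 102 (2020).

\bibitem{FZ} M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304.

\bibitem{GGHS} N. Garc\'ia Trillos, M. Gerlach, M. Hein and D. Slep\v{c}ev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator. \emph{Found. Comput. Math.} 20 (2020).

\bibitem{HKP} C. Hoffman, M. Kahle and E. Paquette. Spectral gaps of random graphs and applications. \emph{Int. Math. Res. Not.} (2021).

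\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{KRM} C. Kaushik, J. Romberg and V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.

\bibitem{KG} V. Koltchinskii and E. Gin\'e. Random matrix approximation of spectra of integral operators. \emph{Bernoulli} 6 (2000).

\bibitem{LS} S. Li and T. Schramm. Spectral clustering in the Gaussian mixture block model. arXiv:2305.00979.

\bibitem{LMSY} S. Liu, S. Mohanty, T. Schramm and E. Yang. Local and global expansion in random geometric graphs. arXiv:2210.00158.

\bibitem{MM} C. Mao and V. Muthukumar. Recovery of latent inner products from an anisotropic Gaussian random geometric graph. arXiv:2607.23723.

\bibitem{Oli} R. I. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. \emph{Electron. Commun. Probab.} 15 (2010).

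\bibitem{Pen} M. Penrose. \emph{Random Geometric Graphs}. Oxford University Press, 2003.

\bibitem{RNI} M. Radovanovi\'c, A. Nanopoulos and M. Ivanovi\'c. Hubs in space: popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.} 11 (2010).

\bibitem{Rud} M. Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164 (1999).

\bibitem{Zai} A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields} 74 (1987).

\end{thebibliography}
\end{document}
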